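# Duality and the growth of approximate solutions in generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest of finitely many ratios over a nonempty set. The numerators, the negated denominators and the constraint functions are convex polynomials. The denominators are positive on the feasible set, and each ratio has either an affine denominator or a numerator that is positive there. Without compactness or a constraint qualification there is no duality gap, and if the optimal value is finite, then at least one of the primal and dual problems has an optimal solution. If the other has none, the least norm of its $\varepsilon$-optimal solutions has the exact order of an integer power of $1/\varepsilon$. We determine all exponents that occur. For linear data, the exponent and the leading constant are given by dual pairs of linear programs.

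*Key words:* Fractional Programming, Convex Polynomials, Duality, Attainment.

## 1. Introduction

The subject of this paper is the program

$$\text{(P)}\qquad v(P)=\operatorname{Inf}\{r(x)\mid x\in K\},\qquad r(x)=\operatorname*{Max}_{1\le i\le p}\frac{f_i(x)}{g_i(x)},$$

where $K=\{x\in\mathbb R^n\mid h_j(x)\le0,\ 1\le j\le m\}$. Von Neumann's growth model [18] leads to such a program, as do discrete rational approximation, goal programming with ratios [4] and the Collatz–Wielandt quotient of two nonnegative matrices [6].

For affine data, Crouzeix, Ferland and Schaible [4] constructed a dual program without a duality gap; see also Jagannathan and Schaible [7]. They proved that the dual has an optimal solution whenever $v(P)$ is finite, and they characterized primal attainment in terms of the dual solutions. For $v(P)=-\infty$ they gave a criterion consisting of infinitely many linear systems, and two finite conditions, one necessary and the other sufficient.

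Later work treats polynomial data. Belousov and Klatte [1] showed that a convex polynomial bounded below on a nonempty set defined by convex polynomials attains its infimum there. Jeyakumar and Vicente-Pérez [9] obtained duals without a gap for SOS-convex minimax programs, including fractional ones. For one ratio with convex polynomial data and a nonnegative numerator, Yang, Jiao and Lee [20] proved primal attainment when the denominator is bounded on $K$, and dual attainment under Slater's condition.

There are also quantitative results. Slot, Steurer and Wiedmer [17] bound the minimizers of a convex polynomial on a polyhedron, and Nguyen [11] studies escape rates of minimizers under perturbations of a linear objective. Error bounds for convex quadratic and polynomial systems are due to Wang and Pang [19], Borwein, Li and Yao [2], and Yi, Li and Pong [21]. The last authors reach the exponent $d^{-\min\{m,n\}}$ for degree $d$. Such bounds lead to upper estimates for multipliers, but not to their order of growth in a given program.

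Here the duality theorem of [4] is extended to convex polynomial data, under assumptions (H₁)–(H₃) below, and is made quantitative. In Section 2 we show that there is no gap and that a finite optimal value is attained on at least one side. This step is a short consequence of the ideas in [1]. Section 3 prepares the main result, Theorem 4.1, which describes the side on which the value is not attained. The least norm of the $\varepsilon$-optimal solutions grows there like an integer power of $1/\varepsilon$, and the theorem lists exactly the exponents that occur. The primal list depends on the dimension of $K$, the dual list on its codimension. Semialgebraic geometry alone would only give a rational exponent. To our knowledge this classification is new, and its primal part is new even for linear ratios.

Section 5 characterizes $v(P)=-\infty$ by finitely many directions. Section 6 returns to the linear program of [4], for which we also find the leading constant and close the gap between the two finite conditions mentioned above.

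In what follows $f_i$, $-g_i$ and $h_j$ are convex polynomials of degree at most $d$. A convex polynomial is affine or has even degree, so we take $d=1$ or $d$ even. We write $s=\dim K$ and let $m'$ be the number of nonaffine $h_j$. The vector of ones is $e$. The relation $a\lesssim b$ means $a\le Mb$, with a constant $M$, for all large values of a sequence index or all small values of a positive parameter. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Positive constants $c,M$ may change from line to line. Our assumptions are

(H₁) (Feasibility): $K\neq\emptyset$.

(H₂) (Positivity): $g_i>0$ on $K$ for all $i$.

(H₃) (Sign condition): for each $i$, either $g_i$ is affine or $f_i>0$ on $K$.

## 2. Derivation of a dual problem

Put

$$L(x;\lambda,u,w)=\sum_i u_i\big(f_i(x)-\lambda g_i(x)\big)+\sum_j w_jh_j(x)$$

and consider

$$\text{(D)}\qquad v(D)=\operatorname{Sup}\{\lambda\mid L(x;\lambda,u,w)\ge0\text{ for all }x\in\mathbb R^n,\ u\ge0,\ \langle e,u\rangle=1,\ w\ge0\}.$$

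If $(\lambda,u,w)$ is feasible and $x\in K$, then $f_i(x)\ge\lambda g_i(x)$ for some $i$. Hence $v(D)\le v(P)$.

We shall use the following theorem of the alternative [14, Theorem 21.1]. If finitely many convex functions $\mathbb R^n\to\mathbb R$ are nowhere simultaneously negative, then some combination of them with nonnegative coefficients, not all zero, is nonnegative on $\mathbb R^n$.

For a convex polynomial $\psi$ and a point $z$, let

$$Q(y)=\psi(z+y)-\psi(z)-\langle\nabla\psi(z),y\rangle\ge0. \tag{2.1}$$

Suppose that $\psi(x+ty)=\psi(x)+at$ for all $x$ and $t$. We then say that $\psi$ is *constant along* $y$ if $a=0$, and that it *decreases along* $y$ if $a<0$. The next two lemmas are essentially known (see [1], and [3] for estimates of type (i)). We include their short proofs.

**Lemma 2.1.** (i) *Given reals $a_1,\dots,a_q$, there is an $M$ such that $Q(\sum_l a_ly_l)\le M\sum_lQ(y_l)$ for all vectors $y_1,\dots,y_q$.*

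(ii) *If $t\mapsto\psi(z+ty)$ is affine with slope $a$, then $\psi(x+ty)=\psi(x)+at$ for all $x$ and $t$.*

**Proof.** (i) The polynomial $t\mapsto Q(ty)$ is convex, nonnegative and zero at $0$. Its maximum modulus on $[0,1]$ is therefore $Q(y)$. Evaluation at a fixed real $a$ is a bounded linear functional on the polynomials of degree at most $d$, so $Q(ay)\le M(a)Q(y)$ for all $y$. Now use $Q(\sum a_ly_l)\le q^{-1}\sum Q(qa_ly_l)$.

(ii) Here $Q(ty)=0$ for all $t$. By (i), the polynomial $t\mapsto Q(x-z+ty)$ is bounded, hence constant. □

**Lemma 2.2.** *For finitely many convex polynomials $\psi_i$ there is an $M$ such that every solvable system $\psi_i(x)\le\tau_i$ with all $|\tau_i|\le1$ has a solution with $\|x\|\le M$. In particular, if the system $\psi_i(x)\le0$ has no solution, then neither has the system $\psi_i(x)\le\eta$ for some $\eta>0$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. If the closed convex set $\{x\mid\psi_i(x)\le1\text{ for all }i\}$ is bounded, there is nothing to prove. Otherwise it contains a ray, with direction $y$ say. A convex polynomial that is bounded above on a ray is affine on it. By Lemma 2.1(ii), each $\psi_i$ is constant or decreases along $y$.

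The subsystem of those that are constant along $y$ is solvable in $y^\perp$. By induction it has a solution there with norm bounded independently of $\tau$. Adding a fixed large multiple of $y$ satisfies the other inequalities. The last assertion follows by compactness. □

**Theorem 2.3.** *Under* (H₁)–(H₃), *$v(D)=v(P)$. If this value is finite, then at least one of* (P) *and* (D) *has an optimal solution.*

**Proof.** By weak duality we may assume that $v=v(P)$ is finite. Suppose that all $f_i-\lambda g_i$ are convex and that $r>\lambda$ on $K$. Then the system $f_i-\lambda g_i\le0$, $h_j\le0$ has no solution. Lemma 2.2 and the theorem of the alternative give $(u,w)\ge0$ with $L(\cdot;\lambda,u,w)>0$ on $\mathbb R^n$. By (H₁), $u\ne0$. After scaling, $(\lambda,u,w)$ is feasible for (D).

If some $g_i$ is not affine, then $r>0$ on $K$ by (H₃). In that case $v\ge0$, and $v>0$ if (P) has an optimal solution. Consequently the preceding argument applies to $\lambda=v$ when (P) has no optimal solution. It applies to all $\lambda<v$ close to $v$ when (P) has one. □

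In (H₃) one cannot replace $f_i>0$ by $f_i\ge0$. For $n=p=m=1$, $f=x$, $g=1-x^4$ and $h=x^2$ we have $v(P)=0$. But $x-\lambda(1-x^4)+wx^2$ takes negative values for every $\lambda$ and $w$, so (D) is infeasible.

## 3. Convex polynomials along a sequence

An *expansion* of a sequence $x^k$ is a representation

$$x^k=z^k+\sum_{l=1}^q\xi_ly_l,\qquad z^k\to z,\qquad \xi_l>0,\qquad \xi_{l+1}/\xi_l\to0, \tag{3.1}$$

with fixed orthonormal vectors $y_l$. The scalars $\xi_l$ depend on $k$. We use two kinds of expansion. In an expansion *at infinity*, all $\xi_l\to\infty$, and $q=0$ is allowed. In a *local* expansion, $z^k=z$ and all $\xi_l\to0$.

Every sequence in $K$ has a subsequence with an expansion at infinity such that $q\le s$. The construction is standard. Fix $\bar x\in K$. If the sequence is unbounded, pass to a subsequence along which $\|x^k\|\to\infty$ and the direction of $x^k-\bar x$ converges to some $y_1$. Put $\xi_1=\langle x^k-\bar x,y_1\rangle$. The remainder is orthogonal to $y_1$ and is $o(\xi_1)$. Repeat until the remainder is bounded, and then pass to a subsequence along which it converges. In the same way, a sequence $x^k\to z$ with $x^k\ne z$ has a subsequence with a local expansion; here one stops when the remainder vanishes.

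Fix an expansion of either kind and a convex polynomial $\psi$, with $Q$ as in (2.1). Put

$$U=U(\psi)=\sum_lQ(\xi_ly_l).$$

Let $\pi=\pi(\psi)$ be the first index $l$ with $\langle\nabla\psi(z),y_l\rangle\ne0$, and let $a=a(\psi)$ be this number. If there is no such index, put $\pi=\infty$, $a=0$ and $\xi_\infty=0$.

The first lemma says that the different scales cannot cancel in $Q$. It is related to the anisotropic description of convex functions of finite type by Schulz [16], and to the directional degrees used in [10].

**Lemma 3.1.** $Q(\sum_l\xi_ly_l)\asymp U$.

**Proof.** Write $Y=\sum\xi_ly_l$. Lemma 2.1(i) gives $Q(Y)\lesssim U$, so we may assume $U>0$. Suppose that $Q(Y)/U\to0$ along a subsequence. We may also assume that $Q(\xi_ly_l)/U\to c_l$, where $\sum c_l=1$.

If $c_l>0$, then $Q(ty_l)$ is asymptotic to a positive multiple of some power $t^{n_l}$. Here $t\to\infty$ or $t\to0$, according to the kind of expansion. These exponents $n_l$ are distinct, since the ratio of two different $\xi_l$ tends to $0$ or $\infty$. Let $l$ be the index with $c_l>0$ for which $n_l$ is largest. By Lemma 2.1(i), with $M$ independent of $\tau>0$,

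$$Q(\tau\xi_ly_l)\le M\Big(Q(\tau Y)+\sum_{l'\ne l}Q(\tau\xi_{l'}y_{l'})\Big).$$

Fix $\tau$, divide by $U$ and let $k\to\infty$. The term $Q(\tau Y)$ and the terms with $c_{l'}=0$ disappear, again by Lemma 2.1(i). We obtain

$$c_l\tau^{n_l}\le M\sum_{l'\ne l,\ c_{l'}>0}c_{l'}\tau^{n_{l'}},$$

which is false for large $\tau$. □

**Lemma 3.2.** *We have $|\psi(x^k)-\psi(z^k)|\lesssim U+\xi_\pi$. Moreover, along a subsequence one of the following holds:*

(i) *$\psi$ is descending, that is, $a<0$ and $U\lesssim\xi_\pi$;*

(ii) *$\psi$ is ascending, that is, $\psi(x^k)-\psi(z^k)\gtrsim U+\xi_\pi$.*

**Proof.** If $\psi$ is constant along all $y_l$, then both sides of the relation in (ii) vanish. Otherwise $U+\xi_\pi>0$, and

$$\psi(x^k)-\psi(z^k)=(a+o(1))\xi_\pi+Q(Y+z^k-z)-Q(z^k-z).$$

The last term is $o(U+\xi_\pi)$. Indeed, it is zero in a local expansion, while $U+\xi_\pi\to\infty$ in an expansion at infinity. By Lemmas 2.1(i) and 3.1, the middle term lies between $cU$ and $MU$, up to an error $o(U+\xi_\pi)$.

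This proves the first assertion. It also proves (ii) if $\pi=\infty$, if $a>0$, or if $U/\xi_\pi\to\infty$. In the remaining case (i) holds along a subsequence. □

For an expansion at infinity we record three consequences. Let $\mu_l(\psi)$ be the degree of $t\mapsto\psi(z+ty_l)$, with constants having degree $0$. It is $0$, $1$ or an even number not exceeding $d$. Put $T(\psi)=1+U+\xi_\pi$. First,

$$\xi_l^{\mu_l(\psi)}\lesssim T(\psi)\quad\text{for all }l. \tag{3.2}$$

Second, if $\psi$ is descending, then $T(\psi)\lesssim\xi_\pi$. Hence $\psi$ is constant along $y_1,\dots,y_{\pi-1}$, it decreases along $y_\pi$, and $|\psi(x^k)|\lesssim\xi_\pi$. Third, if $\psi$ is ascending, then either it is constant along all $y_l$, or $\psi(x^k)\gtrsim T(\psi)\to\infty$.

## 4. $v(P)$ finite

Let $v=v(P)$ be finite and put $\varphi_i=f_i-vg_i$. These polynomials are convex by (H₃). We measure the size of the $\varepsilon$-optimal solutions by

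$$N_P(\varepsilon)=\operatorname{Min}\{1+\|x\|\mid x\in K,\ r(x)\le v+\varepsilon\},$$

$$N_D(\varepsilon)=\operatorname{Inf}\{1+\|w\|\mid(\lambda,u,w)\text{ feasible for (D)},\ \lambda\ge v-\varepsilon\}.$$

Both feasible sets are closed. Hence each problem has an optimal solution if and only if its function stays bounded as $\varepsilon\to0$.

Define increasing finite sets of integers by $E_0=\{0\}$ and

$$E_{l+1}=\{\mu\kappa+\omega\mid\kappa\in E_l,\ \omega\in\{0,1\},\ 1\le\mu\le d,\ \mu=1\text{ or }\mu\text{ even}\}.$$

Let $F$ be the set of products of at most $\min\{n-s,m'\}$ even integers between $2$ and $d$. It includes the empty product $1$.

**Theorem 4.1.** *Assume* (H₁)–(H₃), *and let $v(P)$ be finite. Then $v(D)=v(P)$, and exactly one of the following cases occurs.*

(i) *Both* (P) *and* (D) *have optimal solutions.*

(ii) *Only* (D) *has an optimal solution, and $N_P(\varepsilon)\asymp\varepsilon^{-\kappa}$ for some $\kappa\in E_s$, $\kappa\ge1$.*

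(iii) *Only* (P) *has an optimal solution, and $N_D(\varepsilon)\asymp\varepsilon^{1-\nu}$ for some $\nu\in F$, $\nu\ge2$.*

*Conversely, given $d$ and $0\le s\le n$, every nonzero $\kappa\in E_s$ occurs in* (ii). *Every product $\nu$ of $b$ even integers between $2$ and $d$, where $1\le b\le n-s$, occurs in* (iii) *for a program with $m'=b$.*

In particular,

$$\kappa\le1+d+\dots+d^{s-1},\qquad\nu\le d^{\min\{n-s,\,m'\}},$$

and both bounds are sharp. Case (iii) is impossible if $K$ has an interior point or if all $h_j$ are affine. For $d=1$ we thus recover the duality and dual attainment theorem of [4].

For $d=2$, the possible values of $\kappa$ are $1,\dots,2^s-1$, and $\nu$ is a power of $2$. For higher degrees the primal list has gaps. For instance, if $d=4$ and $s=3$, it consists of $1,\dots,21$ with the exception of $14,15,18,19$.

In view of Theorem 2.3, it remains to establish the two orders of growth and to give examples.

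### 4.1. Growth of primal solutions

**Lemma 4.2.** *For every sequence $\varepsilon_k\to0^+$ there is a $\kappa\in E_s$ such that $N_P(\varepsilon)\lesssim\varepsilon^{-\kappa}$ as $\varepsilon\to0$, and $N_P(\varepsilon_k)\gtrsim\varepsilon_k^{-\kappa}$ along a subsequence. If $d=1$, one can take $\kappa\le p$.*

**Proof.** Let $x^k$ attain $N_P(\varepsilon_k)$, and put $t_k=1/\varepsilon_k$. Passing to a subsequence, take an expansion at infinity with $q\le s$, and apply Lemma 3.2 to all the polynomials $\varphi_i$, $-g_i$ and $h_j$. Since $h_j(x^k)\le0$ and $-g_i(x^k)<0$, each $h_j$ and each $-g_i$ is descending or constant along all $y_l$. If $h_j$ is constant along all $y_l$, then $h_j(z)\le0$.

Call $i$ *noncritical* if $\varphi_i$ is descending, or if it is constant along all $y_l$ and $\varphi_i(z)\le0$. For a critical $i$ we have

$$T(\varphi_i)\lesssim\varphi_i(x^k)\le g_i(x^k)/t_k.$$

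Hence $g_i(x^k)\to\infty$, and $-g_i$ is descending. With $l=\pi(-g_i)$ we get $t_kT(\varphi_i)\lesssim\xi_l$. By (3.2), $\varphi_i$ is then constant along $y_1,\dots,y_l$.

To each index $l$ we attach the following pairs:

- $(\psi,0)$, for each descending $\psi$ among the $\varphi_i,-g_i,h_j$ with $\pi(\psi)=l$;
- $(\varphi_i,1)$, for each critical $i$ with $\pi(-g_i)=l$.

Every pair $(\psi,\omega)$ attached to $l$ satisfies

$$t_k^{\omega}\,T(\psi)\lesssim\xi_l. \tag{4.1}$$

Put $\kappa_{q+1}=0$. For $l=q,\dots,1$, let $\kappa_l$ be the largest of $\kappa_{l+1}$ and the numbers

$$\omega,\qquad\omega+\mu_{l'}(\psi)\kappa_{l'}\quad(l<l'\le q),$$

where $(\psi,\omega)$ runs over the pairs attached to $l$. Downward induction shows that $\kappa_l\in E_{q-l+1}$. With (3.2) and (4.1), it also shows that $\xi_l\gtrsim t_k^{\kappa_l}$. Thus $\kappa=\kappa_1$ belongs to $E_s$, and $N_P(\varepsilon_k)\gtrsim\varepsilon_k^{-\kappa}$.

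If $d=1$, then $\kappa_l\le\kappa_{l+1}+1$, with equality only if a pair $(\varphi_i,1)$ is attached to $l$. There are at most $p$ such pairs in all, so $\kappa\le p$.

For the upper estimate, consider for $t\ge1$

$$x(t)=z+\sum_{l=1}^qc_lt^{\kappa_l}y_l,\qquad x_l(t)=z+\sum_{l'>l}c_{l'}t^{\kappa_{l'}}y_{l'}.$$

We choose the constants $c_q,\dots,c_1>0$ in this order. Suppose that those with index greater than $l$ are fixed. By convexity, $\psi(x_l(t))$ is at most the average of the values $\psi(z+(q-l)c_{l'}t^{\kappa_{l'}}y_{l'})$, $l'>l$; for $l=q$ it equals $\psi(z)$. The definition of $\kappa_l$ therefore yields an $M_l>0$ such that

$$\psi(x_l(t))\le M_lt^{\kappa_l-\omega}\qquad(t\ge1)$$

for all pairs attached to $l$. Take $c_l$ so large that each pair $(\psi,0)$ attached to $l$ satisfies

$$\psi(x(t))=\psi(x_l(t))+a(\psi)c_lt^{\kappa_l}\le-M_lt^{\kappa_l}.$$

If $(\varphi_i,1)$ is attached to $l$, then so is $(-g_i,0)$. Consequently

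$$\varphi_i(x(t))=\varphi_i(x_l(t))\le M_lt^{\kappa_l-1}\le g_i(x(t))/t.$$

All $h_j$ and all noncritical $\varphi_i$ are nonpositive at $x(t)$. Hence $x(t)\in K$ and $r(x(t))\le v+1/t$. Since $\|x(t)\|\le Mt^\kappa$, the lemma follows. □

Now let $\kappa$ be the least element of $E_s$ with $N_P(\varepsilon)\lesssim\varepsilon^{-\kappa}$. If $\varepsilon_k^\kappa N_P(\varepsilon_k)\to0$ for some sequence $\varepsilon_k\to0$, then Lemma 4.2 would produce a smaller such element. Therefore

$$N_P(\varepsilon)\asymp\varepsilon^{-\kappa}. \tag{4.2}$$

We have $\kappa=0$ precisely when (P) has an optimal solution. This proves the order stated in Theorem 4.1(ii).

### 4.2. Growth of dual solutions

Assume now that (P) has an optimal solution $x^*$. For $\sigma>0$ and $\delta\ge0$, consider the system

$$S(\sigma,\delta):\qquad\varphi_i(x)\le-\sigma\quad(1\le i\le p),\qquad h_j(x)\le\delta\quad(1\le j\le m).$$

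It has no solution for $\delta=0$. Call a positive integer $\nu$ *admissible* if, for some $M$, the system $S(\sigma,M\sigma^\nu)$ is solvable for all small $\sigma$.

**Lemma 4.3.** *Suppose that $S(\sigma_k,\delta_k)$ is solvable, $\sigma_k\to0$ and $\delta_k/\sigma_k\to0$. Then there is an admissible $\nu\in F$ with $\delta_k\gtrsim\sigma_k^\nu$ along a subsequence.*

**Proof.** (a) *Preparation.* Call $h_j$ *singular* if it vanishes on $K$. Call the other $h_j$, and all $\varphi_i$, *regular*. By averaging, there is an $x^\circ\in K$ at which every regular $h_j$ is negative.

Replace a solution $x$ of $S(\sigma_k,\delta_k)$ by $(1-\theta\sigma_k)x+\theta\sigma_kx^\circ$, where $\theta>0$ is fixed and $\theta\varphi_i(x^\circ)\le1/4$ for all $i$. For large $k$, convexity and $\delta_k/\sigma_k\to0$ show that the new point solves

$$\psi(x)\le-c\sigma_k\quad(\psi\text{ regular}),\qquad\psi(x)\le\delta_k\quad(\psi\text{ singular}). \tag{4.3}$$

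By Lemma 2.2, (4.3) has a bounded sequence of solutions $x^k$. We may assume $x^k\to z$. Then $z\in K$ and $\operatorname{Max}_i\varphi_i(z)=0$, so $x^k\ne z$.

We disregard the functions that are negative at $z$, since they are at most $-\sigma$ near $z$ for small $\sigma$. All the others vanish at $z$, and at least one of them is regular. Take a local expansion and apply Lemma 3.2 to these functions.

In this proof $\mu_l(\psi)$ denotes the order of vanishing of $Q(ty_l)$ at $t=0$. It is an even integer between $2$ and $d$, or $\infty$. Terms with an infinite exponent are read as zero. Thus $U(\psi)\asymp\sum_l\xi_l^{\mu_l(\psi)}$. By (4.3), every regular function is descending and satisfies $\xi_\pi\gtrsim\sigma_k$. Every ascending function is singular and satisfies

$$U+\xi_\pi\lesssim\delta_k. \tag{4.4}$$

(b) *The exponents.* Let $l_0$ be the largest $\pi(\psi)$ for regular $\psi$. Put $\nu_l=1$ for $l\le l_0$. For $l>l_0$ define successively

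$$\nu_l=\operatorname{Min}\{\mu_{l'}(\psi)\nu_{l'}\mid\psi\text{ singular and descending},\ l'<l\le\pi(\psi)\}, \tag{4.5}$$

where an empty minimum is $\infty$. We have $\nu_l\le\nu_{l+1}$. This is clear for $l\le l_0$. For $l>l_0$, a pair $(\psi,l')$ competing for $\nu_{l+1}$ either competes for $\nu_l$ or has $l'=l$.

Furthermore $\xi_l\gtrsim\sigma_k^{\nu_l}$. For $l\le l_0$ this follows from $\xi_{l_0}\gtrsim\sigma_k$. For $l>l_0$ it follows by induction, since $\xi_l\gtrsim\xi_{\pi(\psi)}\gtrsim\xi_{l'}^{\mu_{l'}(\psi)}$ for each pair in (4.5).

With $\nu_\infty=\infty$, put

$$\nu=\operatorname{Min}\{\nu_{\pi(\psi)},\ \mu_l(\psi)\nu_l\mid\psi\text{ ascending},\ 1\le l\le q\}. \tag{4.6}$$

Then $\delta_k\gtrsim\sigma_k^\nu$ by (4.4).

(c) *Admissibility.* Let $x(\sigma)=z+\sum_lc_l\sigma^{\nu_l}y_l$ with $c_l>0$. By Lemma 2.1(i), for small $\sigma$,

$$\psi(x(\sigma))\le\sum_{l\ge\pi(\psi)}c_l\sigma^{\nu_l}\langle\nabla\psi(z),y_l\rangle+M\sum_l(c_l\sigma^{\nu_l})^{\mu_l(\psi)}, \tag{4.7}$$

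where $M$ does not depend on the $c_l$. For ascending $\psi$, the right side is $O(\sigma^\nu)$.

Let $\psi$ be descending and $\pi=\pi(\psi)$. Then $\mu_l(\psi)\nu_l\ge\nu_\pi$ for all $l$. This follows from monotonicity if $l\ge\pi$, from $\nu_\pi=1$ if $\pi\le l_0$, and from (4.5) otherwise.

If $\nu_\pi=\infty$, the right side of (4.7) is zero. If $\nu_\pi<\infty$, then $\mu_l(\psi)\nu_l=\nu_\pi$ can hold only when $\nu_l<\nu_\pi$. The right side of (4.7) is then

$$\sigma^{\nu_\pi}\big(a(\psi)c_\pi+R+o(1)\big),$$

where $R$ involves only the $c_l$ with $\nu_l<\nu_\pi$ and those with $\nu_l=\nu_\pi$, $l>\pi$.

Choose the $c_l$ in order of increasing $\nu_l$ and, for equal $\nu_l$, in order of decreasing $l$. Since $a(\psi)<0$, we can arrange that $a(\psi)c_\pi+R\le-2$ for all these $\psi$. For small $\sigma$, the descending functions are then nonpositive at $x(\sigma)$, and the regular ones are at most $-\sigma$.

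So $x(\sigma)$ solves $S(\sigma,M\sigma^\nu)$ for a suitable $M$. Since $S(\sigma,0)$ has no solution, $\nu$ is finite, and it is admissible.

(d) *The number of factors.* Let $V$ be the subspace parallel to the affine hull of $K$. Call $l$ *new* if $y_l\notin V+\operatorname{span}\{y_1,\dots,y_{l-1}\}$. There are at most $n-s$ new indices.

A singular $\psi$ vanishes on $z+V$, so its remainder $Q$ vanishes on $V$. If $l$ is not new, then $y_l$ is a combination of a vector in $V$ and vectors $y_{l'}$ with new $l'<l$. If also $\mu_l(\psi)<\infty$, Lemma 2.1(i) gives a new $l'<l$ with $\mu_{l'}(\psi)\le\mu_l(\psi)$. We have $\nu_{l'}\le\nu_l$ as well. Thus the products in (4.5) and (4.6) need only be taken at new indices.

Unwinding these definitions, we obtain

$$\nu=\mu_{l_1}(\psi_1)\cdots\mu_{l_b}(\psi_b)$$

with new indices $l_1>\dots>l_b$ and nonaffine singular constraints $\psi_1,\dots,\psi_b$. Hence $b\le n-s$.

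Only $\psi_1$ can be ascending. A descending constraint cannot occur twice: its later occurrence would give a smaller value in the minimum (4.5) in which it first occurred. So $b\le m'$, and $\nu\in F$. □

Let $\nu$ now be the largest admissible element of $F$, and let $\nu=1$ if there is none. There is a $c>0$ such that

$$S(\sigma,c\sigma^\nu)\text{ has no solution for all small }\sigma. \tag{4.8}$$

Otherwise $S(\sigma_k,\sigma_k^\nu/k)$ would be solvable for some $\sigma_k\to0$, and Lemma 4.3 would give a larger admissible element. We claim that

$$N_D(\varepsilon)\asymp\varepsilon^{1-\nu}. \tag{4.9}$$

First we prove the upper estimate. By Lemma 2.2 there is an $\eta>0$ with the following property. Whenever all $h_j(x)\le\eta$, we have $g_i(x)>\eta$ if $g_i$ is affine, and $f_i(x)>\eta$ otherwise. Recall that $v>0$ if some $g_i$ is not affine.

Put $\lambda=v-\varepsilon$ with $\varepsilon$ small, so that the $f_i-\lambda g_i$ are convex. For $\delta\le\eta$, any solution of

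$$f_i(x)-\lambda g_i(x)<0\quad(1\le i\le p),\qquad h_j(x)<\delta\quad(1\le j\le m) \tag{4.10}$$

satisfies $g_i(x)\ge c_0$ for all $i$, with a fixed $c_0>0$. It therefore solves $S(c_0\varepsilon,\delta)$. By (4.8), the system (4.10) has no solution for $\delta=c(c_0\varepsilon)^\nu$.

The theorem of the alternative gives a nonzero $(u,w)\ge0$ with $L(x;\lambda,u,w)\ge\delta\langle e,w\rangle$ for all $x$. At $x=x^*$ this yields

$$\delta\langle e,w\rangle\le\varepsilon\sum_iu_ig_i(x^*).$$

Hence $u\ne0$. After normalizing $u$, we have a feasible solution of (D) with $\|w\|\lesssim\varepsilon/\delta\asymp\varepsilon^{1-\nu}$.

The lower estimate is trivial if $\nu=1$. If $\nu>1$, then $\nu$ is admissible. By Lemma 2.2, $S(\sigma,M\sigma^\nu)$ has solutions $x(\sigma)$ that remain bounded. Let $G>0$ bound all $|g_i(x(\sigma))|$. If $(\lambda,u,w)$ is feasible for (D) and $\lambda\ge v-\varepsilon$, then also $\lambda\le v$, and

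$$0\le L(x(\sigma);\lambda,u,w)\le-\sigma+G\varepsilon+M\sigma^\nu\langle e,w\rangle.$$

Taking $\sigma=2G\varepsilon$ gives $\|w\|\gtrsim\varepsilon^{1-\nu}$. This proves (4.9). In particular, (D) has an optimal solution exactly when $\nu=1$, and the order in Theorem 4.1(iii) is established.

### 4.3. Every exponent occurs

Let $\kappa\in E_s$, $\kappa\ne0$. Write $\kappa=\kappa_s$, where $\kappa_0=0$ and $\kappa_l=\mu_l\kappa_{l-1}+\omega_l$ as in the definition of $E_s$. Put $x_0=1$. Impose $x_l\ge1$ for $1\le l\le s$ and $x_l=0$ for $l>s$. For $1\le l\le s$, use the ratio $x_{l-1}^{\mu_l}/x_l$ if $\omega_l=1$, and the constraint $x_{l-1}^{\mu_l}\le x_l$ if $\omega_l=0$.

There is at least one ratio, $\dim K=s$, and $v(P)=0$ is not attained. For $\varepsilon\le1$, the componentwise least feasible point with $r(x)\le\varepsilon$ is given by $x_l=\varepsilon^{-\kappa_l}$, $l\le s$. Hence $N_P(\varepsilon)\asymp\varepsilon^{-\kappa}$.

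For the dual side we use the familiar chain example from the theory of error bounds (compare [2, 21]). Let $\nu=\mu_1\cdots\mu_b$ with even factors and $1\le b\le n-s$. Minimize $-x_1/1$ subject to

$$x_l^{\mu_l}\le x_{l+1}\quad(l<b),\qquad x_b^{\mu_b}\le0,\qquad x_l=0\quad(b<l\le n-s).$$

Here $K=\{0\}\times\mathbb R^s$ and $m'=b$. Taking $x_1=\sigma$ and $x_{l+1}=x_l^{\mu_l}$ for $l<b$ shows that $\nu$ is admissible. Conversely, a solution of $S(\sigma,\delta)$ with $\delta\le1$ satisfies successively $|x_l|\le M\delta^{1/(\mu_l\cdots\mu_b)}$ for $l=b,\dots,1$. Thus $\sigma\le M\delta^{1/\nu}$, and $\nu$ is the largest admissible integer. By (4.9), $N_D(\varepsilon)\asymp\varepsilon^{1-\nu}$.

This completes the proof of Theorem 4.1. □

## 5. $v(P)$ infinite

By Theorem 2.3, $v(P)=-\infty$ exactly when (D) is infeasible. We now describe this case by finitely many directions. For programs without denominators, a finite test for boundedness is due to Obuchowska [12].

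**Theorem 5.1.** *Assume* (H₁)–(H₃). *Then $v(P)=-\infty$ if and only if all $g_i$ are affine and there are vectors $y_1,\dots,y_q$ with the following properties.*

(i) *Each $h_j$ is either constant along all $y_l$, or decreases along the first $y_l$ along which it is not constant.*

(ii) *For each $i$ there is an $l$ such that $f_i$ is constant along $y_1,\dots,y_{l-1}$ and decreases along $y_l$, while $g_i$ is constant along $y_1,\dots,y_l$.*

*One can always take $q\le s$.*

**Proof.** Suppose that such vectors exist. Fix $\bar x\in K$ and $\tau>0$. In $x=\bar x+\sum t_ly_l$, choose $t_q,\dots,t_1$ in this order. Take $t_l$ so large that every function among the $h_j$ and $f_i+\tau g_i$ whose first nonconstant direction is $y_l$ becomes nonpositive. Later choices do not change these functions. Thus $x\in K$ and $r(x)\le-\tau$.

Conversely, let $x^k\in K$ with $r(x^k)\le-k$. By (H₃) all $g_i$ are affine. By Lemma 2.2 they are bounded away from $0$ on $K$, so $f_i(x^k)\to-\infty$. Take an expansion at infinity with $q\le s$ and apply Lemma 3.2.

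Each $h_j$ is descending or constant along all $y_l$, which gives (i). Each $f_i$ is descending. With $l=\pi(f_i)$ we have

$$0<g_i(x^k)\le|f_i(x^k)|/k=o(\xi_l).$$

Since $g_i$ is affine, it must be constant along $y_1,\dots,y_l$. This gives (ii). □

## 6. A special case

We return to the setting of [4]:

$$f(x)=Ax+\alpha,\qquad g(x)=Bx+\beta,\qquad K=\{x\mid x\ge0,\ Cx\le\gamma\}.$$

Assumption (H₃) now holds automatically. Write $A_\lambda=A-\lambda B$ and $\alpha_\lambda=\alpha-\lambda\beta$. After eliminating the multipliers of $x\ge0$, the condition on $L$ in (D) reads

$$A_\lambda^Tu+C^Tw\ge0,\qquad\langle u,\alpha_\lambda\rangle-\langle w,\gamma\rangle\ge0.$$

Thus (D) is the dual of [4] with $u$ normalized.

For an integer $k\ge0$, consider the following pair of dual linear programs. All variables are nonnegative vectors, and $x^{-1}=0$, $u^{-1}=0$.

$$(\mathrm P_k^\lambda)\qquad\begin{aligned}\operatorname{Inf}\quad&\langle e,x^0\rangle\\ \text{s.t.}\quad&A_\lambda x^l\le Bx^{l-1},\quad Cx^l\le0\qquad(0\le l<k),\\&A_\lambda x^k+\alpha_\lambda\le Bx^{k-1},\quad Cx^k\le\gamma;\end{aligned}$$

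$$(\mathrm D_k^\lambda)\qquad\begin{aligned}\operatorname{Sup}\quad&\langle u^0,\alpha_\lambda\rangle-\langle w^0,\gamma\rangle\\ \text{s.t.}\quad&B^Tu^{l-1}\le A_\lambda^Tu^l+C^Tw^l\qquad(0\le l<k),\\&B^Tu^{k-1}\le A_\lambda^Tu^k+C^Tw^k+e.\end{aligned}$$

Here $(u^{k-l},w^{k-l})$ is the multiplier of the $l$th group of primal constraints. The second program is feasible, so the two have a common value in $[0,\infty]$. For $\lambda=v(P)$ we denote it by $\rho_k$.

The constraints are inequality versions of the chains of generalized eigenvectors in Rothblum's index theory for nonnegative matrices [15]. Expansions in a small parameter are familiar from asymptotic linear programming [5, 8]. The point here is that ordinary linear programs yield both the order and the constant.

**Theorem 6.1.** *Let the data be affine as above, assume* (H₁) *and* (H₂), *and let $v=v(P)$ be finite. Let $\kappa$ be the exponent in* (4.2), *and put*

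$$N_1(\varepsilon)=\operatorname{Min}\{\langle e,x\rangle\mid x\in K,\ r(x)\le v+\varepsilon\}.$$

(i) *For every $k\ge0$, $\lim_{\varepsilon\to0}\varepsilon^kN_1(\varepsilon)=\rho_k$.*

(ii) *We have $\kappa\le\min\{p,s\}$, and $\kappa$ is the least $k$ for which $(\mathrm P_k^v)$ is feasible. If $\kappa\ge1$, it is also the largest $k$ for which $(\mathrm D_k^v)$ has positive value, and $N_1(\varepsilon)\sim\rho_\kappa\varepsilon^{-\kappa}$ with $0<\rho_\kappa<\infty$.*

(iii) *For $k=\min\{p,n\}$,*

$$\operatorname{Min}\{\lambda\mid(\mathrm P_k^\lambda)\text{ is feasible}\}=v(P)=v(D),$$

*and both this minimum and the supremum in* (D) *are attained.*

**Proof.** Let $(x^0,\dots,x^k)$ be feasible for $(\mathrm P_k^\lambda)$, and put $x=\sum_l\varepsilon^{l-k}x^l$. Both $x$ and $x^k$ belong to $K$. Summing the constraints and using $Bx^k+\beta>0$, we get

$$A_\lambda x+\alpha_\lambda\le\varepsilon B(x-x^k)\le\varepsilon(Bx+\beta).$$

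Hence

$$r(x)\le\lambda+\varepsilon,\qquad\varepsilon^k\langle e,x\rangle=\langle e,x^0\rangle+O(\varepsilon). \tag{6.1}$$

For $\lambda=v$ this gives $\limsup\varepsilon^kN_1(\varepsilon)\le\rho_k$.

Next let $(u^l,w^l)$ be feasible for $(\mathrm D_k^v)$, with value $\rho$. Put $u=\sum\varepsilon^lu^l$ and $w=\sum\varepsilon^lw^l$. Then

$$(A_v-\varepsilon B)^Tu+C^Tw\ge-\varepsilon^ke-\varepsilon^{k+1}B^Tu^k\ge-\varepsilon^k(1+M\varepsilon)e.$$

For every $x\in K$ with $r(x)\le v+\varepsilon$ we obtain

$$0\ge\langle u,A_vx+\alpha_v-\varepsilon(Bx+\beta)\rangle+\langle w,Cx-\gamma\rangle\ge-\varepsilon^k(1+M\varepsilon)\langle e,x\rangle+\rho-M\varepsilon,$$

with $M$ independent of $x$. Thus $\liminf\varepsilon^kN_1(\varepsilon)\ge\rho$, and (i) follows.

For $d=1$ we have $E_s=\{0,\dots,s\}$, so Lemma 4.2 gives $\kappa\le\min\{p,s\}$. By (i) and (4.2), $\rho_k=\infty$ for $k<\kappa$, $\rho_\kappa<\infty$, and $\rho_k=0$ for $k>\kappa$. Moreover $\rho_\kappa>0$ if $\kappa\ge1$. This proves (ii).

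By (6.1), feasibility of $(\mathrm P_k^\lambda)$ implies $\lambda\ge v$. The program $(\mathrm P_k^v)$ is feasible for all $k\ge\kappa$. Together with Theorem 4.1, this proves (iii). □

The criterion for primal attainment in [4, Theorem 4.2] is the case $k=1$. Indeed, $\rho_1>0$ holds exactly when some optimal solution of (D) has $\langle u,\alpha_v\rangle-\langle w,\gamma\rangle>0$: such a solution can be scaled so that $B^Tu\le e$, and the converse is immediate from (H₁). By (ii), $\rho_1>0$ holds exactly when $\kappa\ge1$. Part (iii) restores attainment by adding finitely many copies of the variables, in the spirit of Ramana's dual for semidefinite programs [13].

Finally, we specialize Theorem 5.1.

**Theorem 6.2.** *For affine data as above, under* (H₁) *and* (H₂), *$v(P)=-\infty$ if and only if there are a partition of $\{1,\dots,p\}$ into nonempty sets $I_1,\dots,I_q$ and vectors $y_1,\dots,y_q\ge0$ such that, for each $l$,*

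$$Cy_l\le0,\qquad(Ay_l)_i<0=(By_l)_i\quad(i\in I_l),\qquad(Ay_l)_i=(By_l)_i=0\quad(i\in I_{l'},\ l'>l).$$

**Proof.** Such vectors satisfy the conditions of Theorem 5.1. Conversely, take the vectors provided by that theorem. For $l=2,3,\dots$ in turn, add to $y_l$ a large multiple of $y_1+\dots+y_{l-1}$. This preserves conditions (i) and (ii) of Theorem 5.1, and it achieves $y_l\ge0$ and $Cy_l\le0$ for all $l$. Let $I_l$ be the set of those $i$ for which condition (ii) holds with the index $l$, and discard the $y_l$ for which $I_l$ is empty. □

The case $q=1$ is the sufficient condition of [4, Theorem 5.2], and the vector $y_1$ always satisfies the necessary condition given there. In the example by which [4] shows that the sufficient condition is not necessary, one can take $y_1=(1,0,0)^T$, $y_2=(0,1,0)^T$, $I_1=\{2\}$ and $I_2=\{1\}$.
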